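# CONDITION-FREE VALIDATED AND EXACT SOLUTIONS OF COMPLEMENTARITY PROBLEMS WITH ROW AND COLUMN DIAGONAL DOMINANCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider mixed complementarity problems whose function is continuous and has slopes that are diagonally dominant by rows and by columns. On a bounded box, an interval vector containing a true solution can be computed from polynomially many exact function values per digit. No Lipschitz constant, monotonicity modulus or regularity condition is needed. No such bound exists if either kind of dominance is dropped. If the function is also piecewise affine and strictly monotone on the whole space, with arbitrary given switching hyperplanes, the exact solution can be computed in strongly polynomial time from function values. Both algorithms extend to a larger class of functions and to polyhedra with small integer constraint matrices. For strongly monotone functions of that class, polynomially many systems of equations give the exact solution.

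**Key words:** *complementarity problem, validated solution, diagonal dominance, strongly polynomial algorithm*

**Mathematics Subject Classification:** *90C33, 65G20, 90C60*

## 1 Introduction

Let $P=\{x\in R^n: Ax\le b\}$ be nonempty, where $A$ has nonzero rows $a_1^T,\dots,a_m^T$, and let $F:P\to R^n$. The problem VI$(P,F)$ asks for $x^*\in P$ with

$$(y-x^*)^TF(x^*)\ge0\qquad\text{for all }y\in P. \tag{1.1}$$

For a box $P=[l,u]$ this is the mixed complementarity problem MCP$(l,u,F)$, see [6]. A *validated solution*, or *enclosure*, is a pair $(\hat x,R)$ such that some true solution satisfies $\|\hat x-x^*\|_\infty\le R$.

Enclosures are usually obtained by multiplying a residual by a condition number, as in [3]. Niu and Wang [12], following Wang and Fukushima [18], assume slope bounds that form an M-matrix $\tilde M$. They enclose the solution in a box shaped by $\tilde M^{-1}$, identify components that lie at a bound, and so reduce the MCP to at most $n$ smaller problems. Three questions remain.

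- Can the cost of validation be freed from the conditioning?
- Does identification work for coupled constraints?
- Can the solution be found exactly when $F$ is nonsmooth, so that the reduced equations are themselves combinatorial problems?

We answer them under the following condition. For an integer $\Delta\ge1$, call $z,e\in R^n$ *$\Delta$-aligned* if $(c^Tz)(c^Te)\ge0$ for all $c\in Z^n$ with $\|c\|_1\le\Delta$. Call $F$ *$\Delta$-monotone* if

$$z^T(F(x)-F(y))\ge0\quad\text{whenever $z$ is $\Delta$-aligned with }x-y. \tag{1.2}$$

**Assumption 1.1.** An integer $\Delta\ge2$ is given such that:

- the vectors $a_i$ are integral and $\|a_i\|_1\le\Delta$;
- $F$ is continuous and $\Delta$-monotone on $P$.

Functions with row and column diagonally dominant slopes are $2$-monotone. After a diagonal scaling, this covers the functions of [12] whose slope bounds hold at every center. It also covers degenerate problems that have no M-matrix bound.

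Our results under Assumption 1.1 are as follows. Here "polynomial" means bounded by a polynomial in $n$, $m$ and $\log\Delta$ alone, and function values are exact.

1. If $P$ is bounded, each halving of the guaranteed error bound costs polynomially many function values and arithmetic operations (Theorem 3.4). With only row or only column dominance, no deterministic method has a bounded cost, even for strongly monotone functions on $R^2$ (Theorem 3.6).
2. If $F$ is $\Delta$-monotone and strongly monotone on $R^n$, polynomially many systems of equations give $x^*$ exactly (Theorem 4.2). The modulus need not be known and does not enter the count.
3. If $F$ is $\Delta$-monotone and strictly monotone on $R^n$, and is affine on the cells of $N$ given hyperplanes, then the numbers of function values and operations needed to find $x^*$ exactly are polynomial in $n,m,N,\log\Delta$ (Theorem 4.4). The hyperplanes are arbitrary, and the possibly exponentially many pieces need not be given.

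The closest earlier work is of three kinds. First, points of small residual can now be computed in polynomial time for nonexpansive maps in each fixed $\ell_p$ norm [19, 20]. The resulting distance bounds involve the contraction factor, and in the maximum norm some such dependence is unavoidable [2]. Second, condition-free distance bounds are known for separable convex minimization [10] and L-convex minimization [11], where $F$ is a gradient. Third, Tardos's theorem [15] has been extended to quadratic programs with small Hessians [8], to separable convex flows with suitable oracles [17], and to separable convex quadratic programs [5]. The last two results allow linear cost terms without any curvature, which our exact results do not. Our $F$, on the other hand, need not be separable, affine or a gradient.

We borrow the rounding of Frank and Tardos [7], the ellipsoid search of [9], the conformal decompositions of [4, 10], and Tardos's plan of resolving one constraint at a time. Property (1.2) with $\Delta=2$ is a relative of complete accretivity [1], and the counting of scales in Theorem 4.4 is in the spirit of [14].

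Section 2 collects the tools. Section 3 treats enclosures, Section 4 treats exact solutions, and Section 5 gives applications.

## 2 Preliminaries and Notations

We write $\|\cdot\|$ for the maximum norm. An *operation* is an arithmetic operation or a comparison of real numbers. A positive integer is *moderate* if it can be computed in advance and has polynomial bit length. We put $D:=n\Delta^n$.

For $e\in R^k$ and an integer $H\ge1$ define

$$C_H(e):=\{s:\ c^Ts\ge0\text{ for all }c\in Z^k\text{ with }\|c\|_1\le H,\ c^Te\ge0\}.$$

Any two vectors of this cone are $H$-aligned.

**Lemma 2.1.** *Every $e\in R^k$ has a decomposition at level $H$, namely*

$$e=\sum_{j=1}^r\beta_js_j,\qquad r\le k,\quad\beta_j>0,\quad 0\ne s_j\in Z^k\cap C_H(e),\quad\|s_j\|_1\le kH^k.$$

*Moreover:*

*(a) If $x$ and $x+e$ lie in a polyhedron with integer rows of 1-norm at most $H$, then so do $x+\beta_js_j$ and $x+e-\beta_js_j$.*

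*(b) If $\|e'-e\|<\beta_j/H$, then $s_j\in C_H(e')$.*

*(c) If $e$ is a nonnegative combination of integer vectors of 1-norm at most $E$, and $H\ge kE^k$, then every vector of $C_H(e)$ is a nonnegative combination of them.*

*Proof.* The cone lies in an orthant, so it is pointed. By Cramer's rule and Hadamard's inequality, its extreme rays have integer generators with entries at most $H^{k-1}$. Carathéodory's theorem gives the decomposition.

For an integer vector $c$ with $\|c\|_1\le H$, each $\beta_jc^Ts_j$ lies between $0$ and $c^Te$. This proves (a). It also shows that $c^Ts_j<0$ implies $c^Te\le-\beta_j$ and hence $c^Te'<0$, which proves (b).

For (c) we may assume that the given vectors are independent. Complete them to a basis by unit vectors. The coordinate functionals of this basis are positive multiples of integer vectors of 1-norm at most $kE^k$. A coordinate that is nonnegative, or zero, at $e$ is therefore so on $C_H(e)$. □

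Call a matrix $S$ *doubly dominant* if $S_{ii}\ge\sum_{j\ne i}|S_{ij}|$ and $S_{ii}\ge\sum_{j\ne i}|S_{ji}|$ for all $i$.

**Lemma 2.2.** *(a) If for all $x,y$ there is a doubly dominant $S$ with $F(x)-F(y)=S(x-y)$, then $F$ is 2-monotone. The same holds for a Lipschitz function on a full-dimensional convex set whose Jacobian is doubly dominant almost everywhere.*

*(b) If each $F_i$ is a nondecreasing function of $x_i$ alone, then $F$ is 1-monotone.*

*(c) $\Delta$-monotonicity is preserved by nonnegative combinations and by increasing $\Delta$. If $\Phi$ is $\Delta$-monotone and $B$ has integer rows of 1-norm at most $H$, then $B^T\Phi(Bx)$ is $H\Delta$-monotone.*

*Proof.* Let $z$ and $e$ be 2-aligned. Then $z_ie_i\ge0$ and $(|z_i|-|z_j|)(|e_i|-|e_j|)\ge0$ for all $i,j$. Hence, for $t,t'>0$, one of the sets $I=\{i:|z_i|>t\}$ and $J=\{j:|e_j|>t'\}$ contains the other. We have

$$z^TSe\ge\int_0^\infty\!\!\int_0^\infty\Big(\sum_{i\in I\cap J}S_{ii}-\sum_{i\in I,\ j\in J,\ i\ne j}|S_{ij}|\Big)\,dt\,dt'.$$

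The integrand is nonnegative by row dominance if $I\subseteq J$, and by column dominance if $J\subseteq I$. For the second part of (a), integrate the Jacobian along almost every segment parallel to $e$ and use continuity.

Parts (b) and (c) follow from the definition, since $\|B^Tc\|_1\le H\|c\|_1$. □

We use two published results.

**(FT)** [7] Given $w\in R^k$ and $H$, one can compute an integer vector $\tilde w$ with $\|\tilde w\|\le2^{4k^3}(H+1)^{k(k+2)}$ such that $s^T\tilde w$ and $s^Tw$ have the same sign for all $s\in Z^k$ with $\|s\|_1\le H$. The number of operations is polynomial in $k$ and $\log H$.

Any integer vector with this sign property is called a *rounding of $w$ at level $H$*. The algorithm of [7] applies to real $w$, since the integer parts it takes are bounded and can be found by bisection.

**(LP)** [15], and [16] for real data. A linear program with an integer constraint matrix can be solved, or shown infeasible by a Farkas certificate, in a number of operations polynomial in the encoding length of that matrix.

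On rational input, both algorithms keep all numbers of polynomial length.

**Lemma 2.3.** *There is a procedure that, given $k$ and $H$, poses queries $z\in Q^k$ and receives arbitrary replies $c\in R^k$, with the following properties. The number of operations and the lengths of the queries are polynomial in $k$ and $\log H$. For every $z^*\in Z^k$ with $\|z^*\|\le H$, some query and its reply satisfy $c^T(z-z^*)\le0$.*

*Proof.* By [9, Theorem 6.4.1], a point of a nonempty rational polyhedron of known facet complexity can be found in polynomial time from a strong separation oracle. Run this algorithm with a facet complexity bound valid for all the singletons $\{z^*\}$.

Replace each reply by its rounding at level $q(\|z\|_1+kH)$, where $q$ is a common denominator of $z$. This preserves the sign of $c^T(z-z^*)$. Stop if a reply is zero or the time bound is exceeded, and submit the output, if any, as a last query.

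If all replies satisfied $c^T(z-z^*)>0$, this would be a run with a correct oracle for $\{z^*\}$. The last query would then be $z^*$, a contradiction. □

## 3 Enclosure of Solution

Ordinary monotonicity gives one inequality between $F(x)$ and the error $x-x^*$. Property (1.2) gives one for every term of the error.

**Lemma 3.1.** *Let Assumption 1.1 hold, let $F$ be strictly monotone, and let $x^*$ solve (1.1). If $x\in P$ and $x-x^*=\sum\beta_js_j$ is a decomposition at level $\Delta$, then $s_j^TF(x)>0$ for all $j$.*

*Proof.* By Lemma 2.1(a), $x^*+\beta_js_j\in P$. The vector $x-(x^*+\beta_js_j)$ lies in $C_\Delta(x-x^*)$, so it is aligned with $s_j$. By (1.2), strict monotonicity and (1.1), in this order,

$$s_j^TF(x)\ge s_j^TF(x^*+\beta_js_j)>s_j^TF(x^*)\ge0.\qquad\square$$

We isolate this conclusion for later use. Call $(Y,G,y^*)$ a *descent triple of order $E$* if:

- $Y\subseteq R^k$, $k\le n$, is given by at most $m$ inequalities with integer rows of 1-norm at most $E$, and $y^*\in Y$;
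- $G:Y\to R^k$, and for every $y\in Y$ we can write $y-y^*=\sum\beta_js_j$ with $\beta_j>0$, $s_j\in Z^k$, $\|s_j\|_1\le E$ and $s_j^TG(y)>0$.

Thus $(P,F,x^*)$ in Lemma 3.1 is a descent triple of order $D$. The order $E$ will always be moderate.

If $c$ is a rounding of $G(y)$ at a level at least $E$, then $c^Ts_j\ge1$. Hence

$$c^T(y-y^*)\ge\sum_j\beta_j\ge\|y-y^*\|/E. \tag{3.1}$$

So the rounded value cuts with a definite margin, even when $G(y)$ is almost orthogonal to $y-y^*$.

Let $K_0$ be a moderate bound for the 1-norms of the roundings at level $E$ that we use, and put $K:=2EK_0+1$. To *probe* a point $y\in R^k$ with resolution $\delta>0$, look by (LP) for $y'\in Y$ with $\|y'-y\|\le\delta$.

- If there is one, return a rounding $c$ of $G(y')$.
- Otherwise, the Farkas certificate gives a vector $c$ with $c^T(y-v)>0$ for all $v$ within distance $\delta$ of $Y$. Return this vector.

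In both cases

$$\|y-y^*\|>K\delta,\quad\|v-y^*\|\le\delta\quad\Longrightarrow\quad c^T(y-v)>0. \tag{3.2}$$

Indeed, in the first case (3.1) gives $c^T(y-v)\ge(\|y-y^*\|-\delta)/E-2\delta K_0$.

**Procedure 3.2.** (Halving Procedure)

**Step 0.** (Initialization) Let $\|\hat y-y^*\|\le R$ with $R>0$. Set $\delta:=R/(10K^2)$.

**Step 1.** (Generating Candidates) Run Lemma 2.3 with $H=10K^2$. Answer each query $z$ by probing $\hat y+\delta z$ with resolution $\delta$. The points $\hat y+\delta z$ are the candidates.

**Step 2.** (Discarding Candidates) For each pair of candidates at distance more than $4K^2\delta$, probe their midpoint $y$ with resolution $K\delta$. With the reply $c$, discard each member $v$ of the pair for which $c^T(y-v)\le0$.

**Step 3.** Return any candidate that was never discarded.

**Lemma 3.3.** *Procedure 3.2 returns a point within $R/2$ of $y^*$, using polynomially many values of $G$ and operations.*

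*Proof.* Let $z^*$ be an integer vector nearest to $(y^*-\hat y)/\delta$. Apply Lemma 2.3, and (3.2) with $v=\hat y+\delta z^*$. It follows that some candidate $v^0$ satisfies $\|v^0-y^*\|\le K\delta$.

The midpoint of a tested pair containing $v^0$ has distance more than $2K^2\delta-K\delta\ge K^2\delta$ from $y^*$. By (3.2), $v^0$ is never discarded. At least one member of every tested pair is discarded. So every survivor is within $4K^2\delta$ of $v^0$, and hence within $5K^2\delta=R/2$ of $y^*$. The count follows from Lemma 2.3, (FT) and (LP). □

**Theorem 3.4.** *Let Assumption 1.1 hold, let $P$ lie in a given cube of radius $R$, and let $0<\epsilon\le R/2$. Then a point within distance $\epsilon$ of a true solution of (1.1) can be computed with*

$$\mathrm{poly}(n,m,\log\Delta)\cdot\log(R/\epsilon)$$

*exact values of $F$ and operations.*

*Proof.* For $\eta>0$ the function $F_\eta(x)=F(x)+\eta x$ is strictly monotone and $\Delta$-monotone. Since $P$ is compact, VI$(P,F_\eta)$ has a solution $x_\eta$. Then $(P,F_\eta,x_\eta)$ is a descent triple of order $D$.

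Apply Procedure 3.2 $\lceil\log_2(R/\epsilon)\rceil$ times. Whenever a rounding is required at a point $x$, compute by (FT) roundings $\tilde f$ of $F(x)$ and $\tilde x$ of $x$ at level $D$, and use

$$c=(D\|\tilde x\|+1)\tilde f+\tilde x.$$

This vector has a moderate norm bound, and it is a rounding of $F_\eta(x)$ for all sufficiently small $\eta$.

The computation does not involve $\eta$ and visits finitely many points. It is therefore a correct run for every sufficiently small $\eta$, and its output satisfies $\|\hat x-x_\eta\|\le\epsilon$. Any cluster point of $x_\eta$ as $\eta\to0$ solves (1.1) and satisfies the same bound. □

For rational data, the evaluation points have length polynomial in the input length and $\log(R/\epsilon)$. The method thus runs in polynomial time on a Turing machine whenever $F$ can be evaluated exactly in polynomial time.

**Corollary 3.5.** *Let $G:[0,1]^n\to[0,1]^n$ be nonexpansive in both the 1-norm and the maximum norm, and let $\epsilon\le1/4$. A point within distance $\epsilon$ of an exact fixed point can be computed with $\mathrm{poly}(n)\log(1/\epsilon)$ values of $G$ and operations.*

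*Proof.* The Jacobian of $F(x)=x-G(x)$ is doubly dominant almost everywhere. Taking $y=G(x^*)$ in (1.1) shows that every solution is a fixed point. □

Both kinds of dominance are needed. The following construction hides a thin strip, as do known lower bounds for nonexpansive maps, see [2].

**Theorem 3.6.** *Let $T\ge1$. No deterministic method using at most $T$ function values approximates the solution of the MCP on $[-1,1]^2$ with error less than $1/2$ for all Lipschitz, strongly monotone $F$ with strictly column dominant Jacobians. The same holds for strictly row dominant Jacobians.*

*Proof.* Put $\gamma=16^{-T}$, $m_0=0$, $h_0(t)=t$ and $I_k=(m_k-4^{-k},m_k+4^{-k})$.

Given query number $k+1$, say $x$, choose $m_{k+1}=m_k\pm4^{-k-1}$ so that $x_2\notin I_{k+1}$. Let $h_{k+1}$ be the continuous function that equals $h_k$ outside $I_k$, equals $t-m_{k+1}$ on $I_{k+1}$, and is affine on the two remaining intervals. Its slopes there are $3/4$ and $3/2$. Reply $(\gamma x_1,h_{k+1}(x_2))$.

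Let $g$ be the tent function of height 1 on $I_T$ with its peak at $m_T$. All replies agree with both functions

$$F_\pm(x)=\big(\gamma(x_1\mp g(x_2)),\ h_T(x_2)\big).$$

Since $|g'|\le4^T$ and $h_T'\ge3/4$, their Jacobians are strictly column dominant and uniformly positive definite. Their zeros $(\pm1,m_T)$ lie in the box, at distance 2.

For rows, use $Q^{-1}F_\pm(Qx)$ with $Qx=(x_1+x_2,\,x_1-x_2)$. The matrix $Q/\sqrt2$ is orthogonal, so strong monotonicity is kept. Strict column dominance of $J$ means $\|I-tJ\|_1<1$ for small $t>0$. Because $\|Qx\|_1=2\|x\|$, it turns into strict row dominance. The two zeros lie in the box, at distance 1. □

## 4 Algorithms for Exact Solution

### 4.1 Identification by reduced systems

Identification requires enclosures that are small relative to the unknown true error. A *line search* from $y^0\in Y$ in direction $d$ returns a number $t$ in $\mathcal I=\{t\ge0:y^0+td\in Y\}$ such that

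$$(t'-t)\,d^TG(y^0+td)\ge0\qquad\text{for all }t'\in\mathcal I.$$

**Lemma 4.1.** *Let $(Y,G,y^*)$ be a descent triple for which line searches are available. Given $y^0\in Y$ and $0<\theta\le1/2$, one can compute $\hat y$ and $R$ with*

$$\|\hat y-y^*\|\le R\le\theta\|y^0-y^*\|.$$

*The numbers of line searches, values of $G$ and operations are at most a polynomial times $\log(1/\theta)$.*

*Proof.* Put $\rho=\|y^0-y^*\|$, $E_1=kE^k$ and $E_2=kE_1^k$. Run Lemma 2.3 with $H=E_2$.

For a query $z$, clear denominators to get a positive multiple $d\in Z^k$. Let $y=y^0+td$ be the result of the line search. If $d^TG(y)\ge0$, reply $G(y)$. Otherwise $t=\max\mathcal I$, so some row $a$ of $Y$ is active at $y$ with $a^Td>0$; reply $a$. Let $\tau$ be the largest $\|y-y^0\|$ that occurs.

We first bound $\tau$ from above. If $t>0$, then $d^TG(y)\le0$. Let $c$ be the (FT) rounding of $G(y)$ at level $\max\{E,\|d\|_1\}$. Then $c^Td\le0$, and (3.1) gives

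$$\|y-y^*\|\le E\,c^T(y-y^*)\le E\,c^T(y^0-y^*)\le E\|c\|_1\rho .$$

Hence $\tau\le K'\rho$ with a moderate $K'$.

For the lower bound let $\rho>0$. Decompose $y^*-y^0$ at level $E_1$, and let $\beta d^*$ be the term with the largest coefficient. Then $\beta\ge\rho/(kE_2)$.

Consider a query with $\|y-y^0\|<\beta/E_1$. By Lemma 2.1(b), $d^*\in C_{E_1}(y^*-y)$. Hence $a^Td^*\le0$ for every row $a$ active at $y$. By Lemma 2.1(c), $-d^*$ is a nonzero nonnegative combination of vectors $s_j$ with $s_j^TG(y)>0$, so $G(y)^Td^*<0$. Either kind of reply $c$ therefore satisfies $c^T(z-d^*)>0$.

By Lemma 2.3 this cannot happen for every query. Thus $\tau\ge\beta/E_1$, and so $\rho\le kE_1E_2\tau$.

We now have an enclosure with center $y^0$ and radius $kE_1E_2\tau\le kE_1E_2K'\rho$. If the radius is zero we are done. Otherwise apply Procedure 3.2 $\lceil\log_2(kE_1E_2K'/\theta)\rceil$ times. □

The *reduced system* on an affine subspace $x^0+\mathrm{range}(Z)$ is the system of equations $Z^TF(x^0+Zw)=0$. If $F$ is continuous and strongly monotone, it determines a unique point of the subspace, and (1.1) also has a unique solution [6].

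**Theorem 4.2.** *Let Assumption 1.1 hold, and let $F$ be continuous, $\Delta$-monotone and strongly monotone on $R^n$. Then $x^*$ can be computed exactly with polynomially many exact solutions of reduced systems, values of $F$ and operations.*

*Proof.* We maintain an index set $U$ such that all constraints outside $U$ are inactive at $x^*$. Initially $U=\{1,\dots,m\}$. Then $x^*$ also solves VI$(P_U,F)$, where $P_U$ is defined by the constraints in $U$. If $U$ is empty, we solve $F(x)=0$. Otherwise we show how to find $x^*$ or remove an index from $U$.

Let the rows of $B$ be a maximal independent subset of the $a_i^T$, $i\in U$. Write $a_i=B^T\lambda_i$ and put

$$Y=\{y:\lambda_i^Ty\le b_i,\ i\in U\},\qquad y^*=Bx^*.$$

By Cramer's rule the $\lambda_i$ have polynomial length. Let $x(y)$ solve the reduced system on $\{x:Bx=y\}$, and define $G$ by $F(x(y))=B^TG(y)$. Since $x^*+\ker B\subseteq P_U$, we have $x(y^*)=x^*$.

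For $y\in Y$, Lemma 3.1 gives $x(y)-x^*=\sum\beta_js_j$ with $(Bs_j)^TG(y)>0$. Applying $B$ shows that $(Y,G,y^*)$ is a descent triple of moderate order.

For $d\ne0$, the function $t\mapsto d^TG(y^0+td)$ is strictly increasing, because

$$(y-y')^T(G(y)-G(y'))=(x(y)-x(y'))^T\big(F(x(y))-F(x(y'))\big).$$

Its zero is found from the reduced system on $\{x:Bx=y^0+td\text{ for some real }t\}$. Projecting this zero onto $\mathcal I$ performs the line search.

By (LP), choose $y^0\in Y$ minimizing the largest slack $b_i-\lambda_i^Ty$, $i\in U$. Let $\mu$ be the largest slack at $y^*$. All slacks at both points lie in $[0,\mu]$, so $\|y^0-y^*\|\le\mu$.

Apply Lemma 4.1 with $\theta=1/(3\max_i\|\lambda_i\|_1)$. If $R=0$, then $x^*=x(\hat y)$. Otherwise $\mu>0$, and the slacks at $\hat y$ differ from those at $y^*$ by at most $\mu/3$. The constraint with the largest slack at $\hat y$ has slack at least $\mu/3$ at $y^*$, and we remove it from $U$. There are at most $m$ such rounds. □

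For affine $F$ the reduced systems are linear. Every round starts afresh from the input, so for rational data all numbers keep polynomial length.

### 4.2 Piecewise affine functions

Let $N\ge1$ distinct hyperplanes $h_i(x):=p_i^Tx-q_i=0$ be given. We normalize $\|p_i\|_1=1$, so that $|h_i(x)|$ is the distance from $x$ to the hyperplane. The *cells* are the connected components of the complement of their union.

Let $F$ be continuous, $\Delta$-monotone and strictly monotone on $R^n$, and let it agree on each cell $\sigma$ with an affine function $F_\sigma$ with matrix $J_\sigma$. Each $J_\sigma$ is $\Delta$-monotone and positive definite. Hence $F$ is strongly monotone.

If $s\in Z^n$ and $\|w\|\le1/\Delta$, then $s\pm w$ is aligned with $s$. Therefore

$$|s^TJ_\sigma w|\le\Delta\|w\|\,s^TJ_\sigma s\qquad\text{for all }s\in Z^n,\ w\in R^n. \tag{4.1}$$

Three subroutines are needed.

- *Pieces.* Given a point of $\sigma$, we obtain $F_\sigma$ from $n+1$ nearby values of $F$.
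- *Line searches.* On a line, $F$ has at most $N$ breakpoints, all known. A line search therefore takes $O(N)$ values and one interpolation.
- *Avoiding hyperplanes.* Given $v$, $r>0$ and at most $N^2$ hyperplanes, we can find $z$ with $\|z-v\|\le r$ at distance at least $r3^{-N^2}/2$ from each. To do so, move away from the $i$-th hyperplane by $r3^{-i}$, for $i=1,2,\dots$ in turn. The later moves total at most half of this.

A single piece may predict $x^*$ badly, because $F$ can be very steep on thin cells. The algorithm therefore adds up the pieces it meets with equal weights, however thin their cells are. Put

$$\theta=\frac1{8nD\Delta},\qquad K_1=\frac{2\cdot3^{N^2}}{\theta},\qquad T=(n^2+1)N+1,$$

$$L=9\Delta TK_1n^4D^{3n+1},\qquad\theta'=\frac1{3nDL}.$$

**Algorithm 4.3.** (Summed Pieces Algorithm) The algorithm stops and returns $\hat x$ whenever it obtains an enclosure of radius zero.

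**Step 0.** (Initialization) Compute an enclosure $(\hat x,R)$ by Lemma 4.1 from a point of $P$ found by (LP). Set $U:=\{1,\dots,N\}$.

**Step 1.** (Starting a Phase) Set $r:=R/3$. Apply Procedure 3.2 until $R\le\theta r$. Choose $z^0$ in a cell $\sigma_0$ with $\|z^0-\hat x\|\le r$. Set $\mathcal T:=\{\sigma_0\}$.

**Step 2.** (Solving the Model) Put $\bar F:=\sum_{\sigma\in\mathcal T}F_\sigma$. Compute the solution $y$ of VI$(P,\bar F)$ by Theorem 4.2.

**Step 3.** (Updating Enclosure) Apply Lemma 4.1 to $F$ from $y$ with accuracy $\theta'$. Let $(\hat x,R)$ be the one of the old and new enclosures that has the smaller radius. If $|h_i(\hat x)|>2R$ for some $i\in U$, remove $i$ from $U$ and go to Step 1.

**Step 4.** (Adding Pieces) Put $v:=\hat x+r(y-\hat x)/\|y-\hat x\|$. Choose $z$ with $\|z-v\|\le\theta r$ such that

$$|h_i(z)|\ge r/K_1\ \text{ for all } i,\qquad h_i(z)h_j(z^0)\ne h_j(z)h_i(z^0)\ \text{ for } i\ne j.$$

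Add to $\mathcal T$ all cells met by the segment $[z^0,z]$, and go to Step 2.

In Step 4 we have $y\ne\hat x$, since $0<R\le\theta'\|y-x^*\|$. The conditions on $z$ concern at most $N^2$ hyperplanes. The second group of conditions makes the segment cross one hyperplane at a time.

**Theorem 4.4.** *Let Assumption 1.1 hold. Let $F$ be continuous, $\Delta$-monotone and strictly monotone on $R^n$, and affine on each cell of $N$ given hyperplanes. Then Algorithm 4.3 returns the exact solution of (1.1). The numbers of values of $F$ and operations are polynomial in $n,m,N$ and $\log\Delta$. For rational data, all numbers have length polynomial in $\log\Delta$ and in the lengths of $A$, $b$, the hyperplanes and the longest piece $F_\sigma$.*

*Proof.* There are at most $N+1$ phases. We show that a phase executes Step 4 at most $n^2$ times.

When an index is removed, its hyperplane has distance more than $R$ from $x^*$, and $R$ never increases. During a phase, the hyperplanes outside $U$ therefore have distance more than $3r$ from $x^*$. Fix a phase and put

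$$\mu=\max_{i\in U}|h_i(x^*)|,\qquad c_\sigma=F_\sigma(x^*)-F(x^*),\qquad c=c_{\sigma_0},$$

with $\mu=0$ if $U$ is empty.

Suppose that Step 4 is executed $n^2+1$ times. During these passes $|\mathcal T|\le T$. Consider one of them. Let $q(s)=\sum_{\sigma\in\mathcal T}s^TJ_\sigma s$ before Step 4, and let $q^+$ be the corresponding form after it.

Decompose $e=x^*-y\ne0$ at level $\Delta$, and let $\beta s$ be the term with the largest coefficient. Since no index was removed in Step 3, we have $\mu\le3R\le3\theta'\|e\|$. Hence

$$\beta\ge\|e\|/(nD)\ge L\mu. \tag{4.2}$$

*(i) The position of $z$.* The unit vector in direction $\hat x-y$ is within $2\theta$ of $e/\|e\|$. Both $\|x^*-\hat x\|$ and $\|z-v\|$ are at most $\theta r$. Thus

$$\Big\|\frac{x^*-z}{r}-\frac e{\|e\|}\Big\|\le4\theta<\frac{\beta}{\Delta\|e\|}.$$

Lemma 2.1(b) gives $s\in C_\Delta(x^*-z)$. Also, $z$ and $z^0$ are within $2r$ of $x^*$. So the segments of Step 4 cross only hyperplanes of $U$.

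*(ii) Comparison of the pieces.* Let $\sigma,\sigma'$ be consecutive cells on such a segment. By continuity, $F_\sigma-F_{\sigma'}$ vanishes on the hyperplane between them, which passes within $\mu$ of $x^*$. Hence $c_\sigma-c_{\sigma'}=(J_\sigma-J_{\sigma'})w$ for some $w$ with $\|w\|\le\mu$. Summing (4.1) along the segment gives

$$|s^T(c_\sigma-c)|\le2\Delta\mu\,q(s)\qquad\text{for all }\sigma\in\mathcal T. \tag{4.3}$$

The same holds after Step 4 with $q^+$.

*(iii) The value $q(s)$ is small.* By Lemma 2.1(a), $y+\beta s$ and $x^*-\beta s$ lie in $P$. Hence $s^T\bar F(y)\ge0$ and $s^TF(x^*)\le0$. Since $e-\beta s$ is aligned with $s$, we obtain from (4.3)

$$\beta q(s)\le s^T(\bar F(x^*)-\bar F(y))\le\sum_{\sigma\in\mathcal T}s^Tc_\sigma\le|\mathcal T|\big(s^Tc+2\Delta\mu\,q(s)\big).$$

By (4.2) and $L\ge4\Delta T$, this gives

$$s^Tc\ge\frac{\beta\,q(s)}{2T}>0. \tag{4.4}$$

*(iv) The value $q^+(s)$ is large.* Let $\sigma$ be the cell of $z$. Put

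$$w=x^*+\alpha(z-x^*),\qquad\alpha=\min\{1,K_1\mu/r\}.$$

For $i\in U$ we have $|h_i(z)|\ge r/K_1$ and $|h_i(x^*)|\le\mu$, so $h_i(w)h_i(z)\ge0$. The other hyperplanes do not separate $z$ from $x^*$. Hence $w$ lies in the closure of $\sigma$, and $\|w-x^*\|\le2K_1\mu$.

By (i) and (1.2), $s^T(F(x^*)-F(w))\ge0$. Moreover $c_\sigma=J_\sigma(x^*-w)+F(w)-F(x^*)$. So (4.1) yields $s^Tc_\sigma\le2\Delta K_1\mu\,q^+(s)$, and (4.3) gives

$$s^Tc\le4\Delta K_1\mu\,q^+(s).$$

In view of (4.4), $\mu>0$. Together with (4.2) we have shown

$$q(s)\le\frac{2T\,s^Tc}{L\mu},\qquad q^+(s)\ge\frac{s^Tc}{4\Delta K_1\mu}. \tag{4.5}$$

*(v) Counting the passes.* The vector $c$ is fixed during the phase. Decompose it at level $D$ as $c=\sum\phi_ju_j$, with at most $n$ terms. Since $s^Tc>0$ and $\|s\|_1\le D$, each $s^Tu_j$ is an integer between $0$ and $nD^{n+1}$. If $\phi$ is the largest $\phi_j$ with $s^Tu_j>0$, then

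$$\phi\le s^Tc\le n^2D^{n+1}\phi.$$

Among $n^2+1$ passes, some $n+1$ have the same $\phi$. Their vectors $s$ are linearly dependent. So one of them, say $\bar s$, is a combination of at most $n$ independent vectors from later passes of this group. By Cramer's rule the coefficients are at most $D^n$ in absolute value.

Let $\bar q$ be the form $q^+$ of the pass of $\bar s$. It is bounded above by the form $q$ of every later pass, and $\sqrt{\bar q}$ is a norm. Hence (4.5) gives

$$\frac{\phi}{4\Delta K_1\mu}\le\bar q(\bar s)\le n^2D^{2n}\cdot\frac{2Tn^2D^{n+1}\phi}{L\mu}.$$

This contradicts the choice of $L$.

Thus Step 2 is executed at most $(N+1)(n^2+1)$ times. Each step has polynomial cost, since $\log(1/\theta')$ is polynomial in $n,N$ and $\log\Delta$.

Finally, let the data be rational. Each model $\bar F$ is a sum of at most $T$ exact pieces. So $y$, and the enclosure computed from it, have polynomial length whatever happened earlier. A halving adds to the center the radius times a rational vector of polynomial length, and there are polynomially many halvings. The points $z^0$ and $z$ are built from the current enclosure, $y$, $r$ and the hyperplanes, and serve only to read off pieces. Hence all lengths remain polynomial. □

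## 5 Applications

### 5.1 Application to problems with M-matrix slope bounds

Let the slope bounds of [12, Assumption 1.1] hold with the same constants at every center, and let the resulting matrix $\tilde M$ be an M-matrix. With $\mathbf 1=(1,\dots,1)^T$, put

$$V=\mathrm{diag}(\tilde M^{-1}\mathbf 1),\qquad W=\mathrm{diag}(\tilde M^{-T}\mathbf 1).$$

Then $W\tilde MV$ is strictly doubly dominant, and so are the slopes of $x\mapsto WF(Vx)$. This function defines an equivalent MCP on the scaled box. Theorem 3.4 therefore applies with $\Delta=2$ when the box is bounded.

If the bounds hold on $R^n$ and $F$ is piecewise affine with given hyperplanes, Theorem 4.4 solves the MCP in strongly polynomial time. An example is the absolute value equation $x-S|x|=b$ in which $|S|$ has spectral radius less than one; here $\tilde M=I-|S|$. The direct solver of [13] requires stronger conditions, such as $\|S\|_\infty<1/2$.

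### 5.2 Application to degenerate obstacle problems

Let $B$ be the edge-node incidence matrix of a grid, and let

$$F(x)=B^T\Phi(Bx)+Cx+\Psi(x).$$

Here $\Phi$ and $\Psi$ act componentwise and are continuous and nondecreasing, and $C$ is doubly dominant. This includes the graph $p$-Laplacian, $1<p<\infty$, with upwind convection by a divergence-free flow. The slopes may vanish or be unbounded, so in general no M-matrix bound exists.

By Lemma 2.2, $F$ is 2-monotone. Theorem 3.4 thus validates the problem with two finite obstacles. Gradient bounds $|x_i-x_j|\le b_{ij}$ may be added with $\Delta=2$, and a volume constraint with $\Delta=\max\{2,n\}$.

### 5.3 Concluding remarks

The results are complexity bounds. The polynomials have high degree, and we make no claim about practical speed. Assumption 1.1 must be known in advance, for instance from Lemma 2.2; the algorithms do not test it. Exact function values cannot be replaced by values with a fixed absolute error, because multiplying $F$ by a tiny positive constant changes neither the assumption nor the solution. Finally, the switching hyperplanes in Theorem 4.4 are arbitrary, but all three algorithms depend on the bit length of the constraint matrix.
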